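# False Edges of the Simple Graph Maker under Validation Tuning in Banded Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simple graph maker (SGM) of Yin, Song and Zou (2024) is an adaptive lasso with the Dtrace loss. Its theory uses prescribed penalties, whereas in practice both penalties are chosen by validation. We analyze the validated procedure for banded, well-conditioned precision matrices with unit diagonal and order $p$ edges of nonvanishing strength. We assume that the largest variance $v$ is nearly attained by a positive fraction of the variables, and that the sample size $n$ lies between two positive powers of $p$. Tuning uses an independent sample, a fine grid for the first penalty, and an interval for the second.

With the recommended ridge term, the outcome depends on the sign of an explicit number $\kappa$, assumed to stay away from zero. If $\kappa$ is negative, the graph is recovered with probability tending to one. If $\kappa$ is positive, as it is for every forest in the class, and $n=o(p^2\log p)$, then for every $\eta>0$ the SGM selects at least $\min\{cp\sqrt{\log p/n},\,p^{2/(v+1)-\eta}\}$ false edges with probability tending to one. Prescribed penalties recover the same graphs from $O(\log p)$ observations. With a negligible ridge and $n=o(p\log p)$, the bound holds for every $\kappa$, with $cp\log p/n$ as its first term. Both bounds are attained, up to a factor $p^{o(1)}$, on disjoint copies of a strictly diagonally dominant clique.

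*Key words and phrases:* Adaptive lasso, Dtrace loss, exact recovery, false discoveries, Gaussian graphical model, lower bound, validation.

## 1. Introduction

We consider learning a graph from $n$ independent draws from $N_p(0,\Sigma^*)$. The edges are the nonzero off-diagonal entries of $\Theta^*=(\Sigma^*)^{-1}$. Lasso estimators recover these entries only under irrepresentability conditions. To avoid such conditions, Yin, Song and Zou (2024), henceforth YSZ, proposed the SGM. It adds a small ridge to the sample covariance matrix, computes a column-wise pilot estimator, and then solves a symmetric adaptive lasso problem (Zou (2006)) with the Dtrace loss (Zhang and Zou (2014)).

Theorem 2 of YSZ guarantees exact recovery when the two penalties lie in ranges that depend on unknown quantities. Their Remark 2 and their numerical work choose the penalties by minimizing a validation loss instead. We ask how far the guarantee extends to this procedure. The known failure of the prediction-tuned lasso does not answer the question, because adaptive weights are designed to remove false edges at almost no cost in prediction.

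For banded models with homogeneous variances and polynomial sample sizes, as specified in conditions (C1)–(C3), we obtain three conclusions:

1. On forests, including Model 1 of YSZ, the validated SGM with the recommended ridge fails with probability tending to one whenever $n=o(p^2\log p)$. The true graph nevertheless lies on its solution path.
2. The ridge, which was introduced for numerical stability, can decide consistency. On one explicit class of models it makes validation consistent. On another it raises the number of false edges from about $p/n$ to about $p/\sqrt n$.
3. Our lower bound on the number of false edges has the correct exponent on disjoint copies of a strictly diagonally dominant clique.

Section 2 defines the procedure and reviews related results. Section 3 states the theorems, and Section 4 applies them to examples. The proofs are in the appendix.

## 2. Methodology

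### 2.1. Notation

For a vector, $|\cdot|_q$ is the $\ell_q$ norm. For a matrix, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and $\|\cdot\|_2$ is the spectral norm. We write $\langle A,A'\rangle=\operatorname{tr}(A^TA')$.

Let $\Gamma(\Sigma)$ be the operator $H\mapsto(\Sigma H+H\Sigma)/2$, and let $\Gamma^*=\Gamma(\Sigma^*)$. Subscripts denote restrictions to sets of entries. The set $S$ is the support of $\Theta^*$, including the diagonal. Put
$$\varepsilon=\sqrt{\log p/n}.$$
All limits are as $p\to\infty$, and "w.h.p." means with probability tending to one.

### 2.2. The validated SGM

Let $\hat\Sigma$ and $\hat\Sigma_{\rm val}$ be the second-moment matrices of a training sample of size $n$ and an independent validation sample. With unknown means, using unbiased sample covariances simply reduces each sample size by one. Put
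$$\tau=a\varepsilon,\qquad \tilde\Sigma=\hat\Sigma+\tau I,\qquad L_D(\Theta,\Sigma)=\tfrac12\operatorname{tr}(\Theta^T\Sigma\Theta)-\operatorname{tr}\Theta .$$
The pilot, a ridged form of the estimator of Liu and Luo (2015), is
$$\hat\Theta_0(\lambda_0)=(\hat\theta^0_{ij})=\operatorname*{argmin}_{\Theta}\ L_D(\Theta,\tilde\Sigma)+\lambda_0\|\Theta\|_1 .\tag{2.1}$$
Let $m_{ij}=\min\{|\hat\theta^0_{ij}|,|\hat\theta^0_{ji}|\}$. The weights are $w_{ii}=0$ and $w_{ij}=(m_{ij}+u)^{-1}$ for $i\neq j$, where an infinite weight forces a zero. The SGM is
$$\hat\Theta(\lambda_1)=\operatorname*{argmin}_{\Theta=\Theta^T}\ L_D(\Theta,\tilde\Sigma)+\lambda_1\sum_{i,j}w_{ij}|\theta_{ij}| .\tag{2.2}$$
YSZ recommend $a=0.05$ and $u=(np)^{-2}$.

Tuning has two steps, as in their Remark 2. First, $\hat\lambda_0$ minimizes $L_D(\hat\Theta_0(\lambda_0),\hat\Sigma_{\rm val})$ over a deterministic grid in $(0,1]$. The grid has at most $p$ points and contains a point $(1+o(1))t\varepsilon$ for each fixed $t>0$. A geometric grid from $1/n$ to $1$ with ratio $1+1/\log p$ qualifies. Second, with the weights fixed at $\hat\lambda_0$, $\hat\lambda_1$ minimizes
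$$V(\lambda_1)=L_D(\hat\Theta(\lambda_1),\hat\Sigma_{\rm val}),\qquad (np)^{-1}\le\lambda_1\le1 .$$
The path is piecewise linear (Efron et al. (2004); Lin, Drton and Shojaie (2016)), so this minimum can be computed exactly. Our results hold for every choice of minimizers, and $\lambda_1$ always ranges over this interval.

Let $F(\lambda_1)$ be the number of false edges in $\hat\Theta(\lambda_1)$, and let $\hat F=F(\hat\lambda_1)$.

### 2.3. Comparison with related results

Meinshausen and Bühlmann (2006) and Leng, Lin and Wahba (2006) showed that tuning the lasso for prediction does not give consistent selection. The closest work on graphical models is Lyu et al. (2024), who prove inconsistency of cross-validated neighborhood selection. Lyu, Kolar and Aragam (2026) show that approximate cross-validation of the graphical lasso retains the true edges, but is not consistent by itself. These inconsistency results concern a single lasso penalty.

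For methods that reduce the lasso bias, the evidence is mixed. Generalized cross-validation of SCAD overfits with positive probability in fixed dimension (Wang, Li and Tsai (2007)), whereas prediction tuning of the relaxed lasso can be consistent (Meinshausen (2007)). Upper bounds on model size are available for the adaptive lasso at prescribed penalties (van de Geer, Bühlmann and Zhou (2011)) and for the cross-validated lasso (Chetverikov, Liao and Chernozhukov (2021)).

We are not aware of an earlier result giving the exponent of the number of false selections when both stages of an adaptive lasso are validated, or of a criterion like the sign of $\kappa$. The critical pilot penalty in Theorem 1 is the analogue of the familiar $\sqrt{2\log p}$ threshold; see Bellec (2018).

## 3. Theory

The following conditions involve fixed constants $K$ and $v$.

**(C1)** $\theta^*_{ii}=1$, and $\theta^*_{ij}=0$ for $|i-j|>K$. The eigenvalues of $\Theta^*$ lie in $[1/K,K]$. There are at least $p/K$ edges, and $|\theta^*_{ij}|\ge1/K$ on each of them.

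**(C2)** $\max_i\Sigma^*_{ii}\le v$, and $\Sigma^*_{ii}\ge v-o(1)$ for at least $p/K$ indices.

**(C3)** $p^{1/K}\le n\le p^K$, and the validation sample has size at least $n/K$. Also $0<a\le1$ and $0\le u\le(np)^{-2}$, where $a$ may depend on $p$.

No irrepresentability condition is imposed. Under (C1), Lemma 1 shows that the model constants in Theorem 2 of YSZ are bounded. Prescribed penalties therefore recover the graph once $n\ge C\log p$.

Condition (C1) implies $v>1$. Define
$$\lambda_*=\sqrt{2v}\,\varepsilon,\qquad \phi=\frac{2}{v+1},\qquad B=p(\tau+\varepsilon^2).$$
We first locate the validated pilot penalty and describe the resulting solution path.

**Theorem 1.** *Assume (C1)–(C3). Then $\hat\lambda_0/\lambda_*\to1$ in probability. There are constants $c_1,C_1>0$ and, for each $\eta\in(0,\phi)$, a constant $c_\eta>0$, such that w.h.p.:*

*(i) $\hat\Theta(\lambda_1)$ has the correct signs on $S$ for all $\lambda_1\le c_1$, and $F(\lambda_1)=0$ for all $\lambda_1\ge C_1\varepsilon^2$;*

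*(ii) $F(\lambda_1)\ge p^{\phi-\eta}$ for all $\lambda_1\le c_\eta\varepsilon^2$;*

*(iii) $\hat\lambda_1<c_1$, so the validated SGM misses no true edge.*

Thus the penalty of order $\sqrt{\log p/n}$ in Remark 3 of YSZ can be lowered to order $\log p/n$. With the validated pilot, it can be lowered no further.

To determine on which side of this boundary validation falls, let $\Xi_{ij}=1/\theta^*_{ij}$ on edges and $\Xi_{ij}=0$ elsewhere. Define
$$\kappa=\frac1p\big\langle\Xi,\ (\Gamma^*_{SS})^{-1}\Theta^*\big\rangle .\tag{3.1}$$
This number measures whether the bias from the ridge and the bias from the adaptive penalty reinforce or offset each other.

**Theorem 2.** *Assume (C1)–(C3).*

*(i) Suppose that $B\to\infty$, and that either $\liminf\kappa>0$ or $a=o(\varepsilon)$. For each $\eta\in(0,\phi)$, there is a constant $c>0$ such that w.h.p.*
$$\hat F\ \ge\ \min\{cB,\ p^{\phi-\eta}\}.$$

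*(ii) Suppose that $a$ is fixed and $\limsup\kappa<0$. Then w.h.p. the validated SGM recovers the true graph.*

For fixed $a$, the condition $B\to\infty$ is equivalent to $n=o(p^2\log p)$. For $a=o(\varepsilon)$, it is equivalent to $n=o(p\log p)$. The next theorem shows that neither term of the lower bound can be improved by a power of $p$.

**Theorem 3.** *Let $\Theta^*=\operatorname{diag}(\Omega,\dots,\Omega)$. Here $\Omega$ is a fixed symmetric $q\times q$ matrix, $q\ge2$, with unit diagonal, no zero entries, and $\max_i\sum_{k\ne i}|\Omega_{ik}|<1$. Let $v=\max_i(\Omega^{-1})_{ii}$. Assume (C3) and $B\to\infty$. Then, for every $\eta>0$, w.h.p.*
$$\hat F\le p^{\eta}\min\{B,p^{\phi}\}.$$
*Consequently, if $\kappa>0$ or $a=o(\varepsilon)$, then $\hat F=p^{o_P(1)}\min\{B,p^\phi\}$.*

**Remark 1.** The two terms have different origins. About $p^\phi$ distant pairs survive in both columns of the pilot, and hence pass through the minimum that defines the weights. Raising $\lambda_1$ by order $\varepsilon^2$ would remove them. However, in case (i) of Theorem 2, this adds order $B\varepsilon^2$ to the loss on the true edges, while each false edge removed saves at most order $\varepsilon^2$.

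**Remark 2.** The failure can be repaired without knowing $\kappa$. Restrict the second search to $\lambda_1\ge\hat\lambda_0^2\log n$. W.h.p. this lower limit exceeds $C_1\varepsilon^2$ and is $o(\varepsilon)$. The proof of Theorem 1(iii) applies unchanged, so Theorem 1(i) gives exact recovery under (C1)–(C3).

## 4. Examples

### 4.1. Forests

Every forest satisfying (C1) and (C2) has $\kappa\ge2/(Kv)$. To see this, let $D=(\Gamma^*_{SS})^{-1}\Theta^*$. The diagonal equations give $(\Sigma^*D)_{jj}=1$. The neighbors of $j$ are independent given $X_j$. Hence, for an edge $(i,j)$,
$$(\Sigma^*D)_{ij}=\Sigma^*_{ij}/\Sigma^*_{jj}+\operatorname{Var}(X_i\mid X_j)D_{ij}.$$
Adding the same identity with $i$ and $j$ exchanged gives
$$\{\operatorname{Var}(X_i\mid X_j)+\operatorname{Var}(X_j\mid X_i)\}D_{ij}=2\theta^*_{ij}-\Sigma^*_{ij}\big(1/\Sigma^*_{ii}+1/\Sigma^*_{jj}\big).$$
In a forest, marginalizing to the two ends of an edge leaves $\theta^*_{ij}$ unchanged, so $\Sigma^*_{ij}$ and $\theta^*_{ij}$ have opposite signs. Therefore $D_{ij}/\theta^*_{ij}\ge1/v$, which proves the claim.

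Model 1 of YSZ is the chain with $\theta^*_{i,i+1}=0.3$. Its variances are bounded by the stationary value $v=(1-0.36)^{-1/2}=5/4$, and approach it away from the ends. Thus $\phi=8/9$. With the recommended $a$ and $u$, under (C3) and $n=o(p^2\log p)$, w.h.p.
$$\hat F\ge\min\{cp\sqrt{\log p/n},\ p^{8/9-\eta}\}.$$
For this model with $n=400$, Tables 1 and 2 of YSZ report sensitivity $1.000$ and specificities $0.995$ and $0.998$. These correspond to roughly 25 and 250 false edges, in qualitative agreement with the theorem.

### 4.2. Disjoint cliques

For the models of Theorem 3, $(\Gamma^*_{SS})^{-1}\Theta^*=(\Theta^*)^2$. Hence
$$\kappa=\frac1q\sum_{i\ne j}\frac{(\Omega^2)_{ij}}{\Omega_{ij}} .$$

First take $q=2$, $\Omega_{12}=0.3$ and $n\sim\sqrt p$. Then $\kappa=2$ and $\phi>0.95$. The number of false edges is $p^{3/4+o_P(1)}$ with $a=0.05$, and $p^{1/2+o_P(1)}$ with $a=1/n$.

Next take $q=3$, $\Omega_{12}=\Omega_{13}=0.4$ and $\Omega_{23}=x$. Then $\kappa=\frac23(6+2x+0.16/x)$, which equals $9.36$ at $x=0.02$ and $-1.36$ at $x=-0.02$. With $n\sim\sqrt p$ and $a=0.05$, changing the sign of this entry turns polynomially many false edges into exact recovery. At $x=-0.02$, reducing $a$ to $1/n$ destroys the recovery again.

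## 5. Conclusion

The recovery guarantee for the SGM does not extend in general to validation tuning. Under (C1)–(C3), with fixed $a$, $n=o(p^2\log p)$ and $\kappa$ bounded away from zero, the sign of $\kappa$ decides consistency. We have proved the matching upper bound on the number of false edges only for the block models of Theorem 3. The results do not cover coarse tuning grids or multifold cross-validation.

## Appendix

We omit the stars and write $\ell=\log p$, $\tilde\Gamma=\Gamma(\tilde\Sigma)$ and $\Gamma_{\rm val}=\Gamma(\hat\Sigma_{\rm val})$. The positive constants $c$ and $C$ do not depend on $p$ and may change between lines.

### A.1. Preliminary lemmas

By Demko, Moss and Smith (1984), the bounds on the bandwidth and spectrum in (C1) imply $|\Sigma_{ik}|\le Ce^{-c_0|i-k|}$, with constants depending only on $K$. The first lemma applies the weighting argument of Combes and Thomas (1973) to an inequality.

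**Lemma 1.** *Let $A$ be $\Sigma$, with indices in $\mathbb Z$, or $\Gamma$, with indices in $\mathbb Z^2$ and the $\ell_1$ distance. Suppose that $\beta\ge0$ and $h_k(Ah)_k\le|h_k|\beta_k$ for all $k$. Then*
$$|h_i|+|(Ah)_i|\le C\max_ke^{-c|i-k|}\beta_k ,$$
*with constants depending only on $K$. In particular, the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of $h$ are at most $C$ times those of $\beta$. The inverses of all principal submatrices of $A$ are bounded in these three operator norms.*

*Proof.* In both cases, $A\succeq I/K$ and $|A_{kl}|\le Ce^{-c_0|k-l|}$. Fix $i$, and let $D=\operatorname{diag}(e^{-2c|k-i|})$. The absolute row and column sums of $DAD^{-1}-A$ are at most $C\sum_xe^{-c_0|x|}(e^{2c|x|}-1)$. This is below $1/(2K)$ for small $c$. Hence
$$|Dh|_2^2/(2K)\le\langle Dh,DAh\rangle\le|Dh|_2|D\beta|_2 .$$
Thus $|h_i|\le2K|D\beta|_2\le C\max_ke^{-c|i-k|}\beta_k$. The bound on $Ah$ follows from the decay of $A$, and the norm bounds follow by summation. For the last claim, extend $A_{TT}^{-1}y$ and $y$ by zero, and take $\beta=|y|$. ∎

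Let $X$ be the training data matrix, with columns $X_k$, and let $\theta_j$ be the $j$th column of $\Theta$. The vector $Y_j=X\theta_j$ is $N(0,I_n)$ and is independent of $(X_k)_{k\ne j}$. Put $Z=(z_{kj})=I-\hat\Sigma\Theta$, so that $z_{kj}=-X_k^TY_j/n$ for $k\ne j$. Define
$$N_j(t)=\#\{k:\theta_{kj}=0,\ |z_{kj}|>t\lambda_*\}.$$

Consider index intervals of bounded length whose centers are at least $\ell^2$ apart. The Kullback–Leibler divergence between the joint law of their data and the product of their marginal laws is at most $Cnp^2e^{-c\ell^2}$. By Pinsker's inequality, we may treat the intervals as independent, at a cost in probability smaller than every power of $1/p$. Using (C2), fix a set $\mathcal I$ of at least $cp/\ell^2$ indices, at mutual distance at least $\ell^2$, on which $\Sigma_{ii}=v-o(1)$.

We also use Bernstein's inequality for Gaussian quadratic forms. For a symmetric $Q$ independent of the validation sample,
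$$|\langle\hat\Sigma_{\rm val}-\Sigma,Q\rangle|\le C\varepsilon\|Q\|_F ,\tag{A.1}$$
where the choice of $C$ makes the failure probability smaller than any prescribed power of $1/p$.

**Lemma 2.** *The following statements hold w.h.p.*

*(a) The matrices $\tilde\Sigma-\Sigma$, $\hat\Sigma_{\rm val}-\Sigma$ and $Z$ have max norm at most $C\varepsilon$. Moreover, $|Y_j|_2^2/n=1+O(\varepsilon)$ for all $j$, and $\|\tilde\Sigma_{TT}\|_2\le C$ for all $|T|\le n/\ell$.*

*(b) $N_j(t)=p^{1-t^2+o(1)}$, uniformly in $j$ and in $t$ in any fixed compact subset of $[0,1)$. For fixed $t>1$, $\sum_jN_j(t)=o(p)$.*

*(c) If $t\in(0,1)$ is fixed and $p^{1-t^2}\ge n^{6/5}$, then for every $y\in\mathbb R^n$, more than $2K+1$ indices satisfy $|X_k^Ty|\ge(t-o(1))\lambda_*\sqrt n\,|y|_2$.*

*Proof.* The first claims in (a) follow from Bernstein's inequality and a union bound. For the last, $\|X_T\|_2\le\sqrt K(4\sqrt n+\sqrt{|T|})$ except with probability $e^{-9n/2}$, and there are at most $e^{2n}$ sets $T$.

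For (b), condition on $Y_j$, with $|Y_j|_2^2/n=1+O(\varepsilon)$. The probability that $|z_{kj}|>t\lambda_*$ is at most $p^{-t^2+o(1)}$, with equality for $k\in\mathcal I\setminus\{j\}$. For $t>1$, apply Markov's inequality. For $t<1$, apply Chernoff's upper bound in each residue class modulo $\lceil\ell^2\rceil$, and Chernoff's lower bound in $\mathcal I$. The failure probabilities permit a union bound over $j$. Monotonicity in $t$ gives uniformity.

For (c), fix a unit vector $y$. The number of $k\in\mathcal I$ with $|X_k^Ty|\ge t\sqrt{2v\ell}$ has mean $p^{1-t^2-o(1)}$. Under independence, it is at most $2K+1$ with probability at most $\exp(-n^{6/5-o(1)})$. Take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points, and use $\max_k|X_k|_2\le C\sqrt n$. ∎

**Lemma 3.** *Let $\rho=(v+1/2)/(v+1)$ and $\eta\in(0,\phi)$. For every sufficiently small fixed $\zeta>0$ and every fixed $L\ge K$, w.h.p. at least $p^{\phi-\eta}$ pairs $i<j$ in $\mathcal I$ satisfy*
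$$1+\zeta\le z_{ij}/\lambda_*\le1+3\zeta,\qquad |z_{kj}|\le\rho\lambda_*\quad\text{for }0<|k-i|\le L,\tag{A.2}$$
*together with the same conditions with $i$ and $j$ exchanged.*

*Proof.* Call this event $A_{ij}$. It depends only on the intervals $I$ and $J$ of radius $L$ about $i$ and $j$, which we treat as independent. Put $t=1+2\zeta$. Let $\mathrm P'$ be the Gaussian sampling law with the same marginals on $I$ and $J$, but with cross-covariance
$$C_{IJ}=-\frac{t\lambda_*}{v+1}\big(\Sigma_{Ii}e_j^T+e_i\Sigma_{jJ}\big).$$
Under $\mathrm P'$, for $k\in I$, the variable $z_{kj}$ has mean $t\lambda_*(\Sigma_{ki}+1_{\{k=i\}})/(v+1)$ and variance $O(1/n)=o(\varepsilon^2)$. The same holds with $i$ and $j$ exchanged. Since $|\Sigma_{ki}|\le v$, we have $\mathrm P'(A_{ij})\to1$ for small $\zeta$.

Using $(\Sigma_{II}^{-1})_{ii}\le\theta_{ii}=1$, and likewise for $J$,
$$\mathrm{KL}(\mathrm P'\|\mathrm P)=(1+o(1))\frac n2\big\|\Sigma_{II}^{-1/2}C_{IJ}\Sigma_{JJ}^{-1/2}\big\|_F^2\le(1+o(1))\frac{2vt^2}{v+1}\,\ell .$$
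The change-of-measure inequality $\mathrm P'(A)\log\{1/\mathrm P(A)\}\le\mathrm{KL}(\mathrm P'\|\mathrm P)+\log2$ gives $\mathrm P(A_{ij})\ge p^{-2vt^2/(v+1)-o(1)}$. For small $\zeta$, the number $N$ of these events therefore has $\mathrm EN\ge p^{\phi-\eta/2}$.

Events with disjoint index pairs are independent. For pairs sharing $j$, condition on the intervals about $i$ and $j$, and note that $A_{kj}$ requires $z_{kj}\ge\lambda_*$. This gives
$$\mathrm P(A_{ij}\cap A_{kj})\le p^{-1+o(1)}\mathrm P(A_{ij})+p^{-10},$$
where the last term accounts for an atypical $|Y_j|_2$. Thus $\operatorname{Var}N\le p^{o(1)}\mathrm EN+1$, and Chebyshev's inequality applies. ∎

### A.2. Proofs of the theorems

**Proof of Theorem 1.** We work on the events in Lemma 2. In Steps 1–4, write $\lambda$ for $\lambda_0$. Let $\hat\theta=\theta_j+\delta$ be the $j$th column of the pilot, and let $z$ be the $j$th column of $Z$. The optimality condition is
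$$\tilde\Sigma\delta=\Sigma\delta+r=z-\tau\theta_j-\lambda s,\tag{A.3}$$
where $s$ is a subgradient of $|\cdot|_1$ at $\hat\theta$, and $r=(\tilde\Sigma-\Sigma)\delta$. Let $R(\lambda)$ be the sum of $\delta^T\Sigma\delta/2$ over all columns.

*Step 1: The pilot near and above $\lambda_*$.* Fix $1/2<t_0<t_1<1$, with $t_0$ close enough to one that $\max_jN_j(t_0)\le n^{1/8}$. Let
$$J=\operatorname{supp}(\theta_j)\cup\{k:|z_k|>t_0\lambda_*\}.$$
Suppose that $t_1\lambda_*\le\lambda\le1$ and $|r|_\infty\le n^{-1/4}\lambda$. Outside $J$, we have $\delta_ks_k=|\delta_k|$ and $|z_k|+|r_k|\le(t_0/t_1+o(1))\lambda$. Lemma 1 therefore applies with $\beta=C\lambda1_J$. It gives $|\delta|_1\le Cn^{1/8}\lambda$, and hence
$$|r|_\infty\le C\varepsilon|\delta|_1<n^{-1/4}\lambda .$$
The supposition holds at $\lambda=1$, where $\hat\theta=0$. By continuity of the path, it holds throughout $[t_1\lambda_*,1]$.

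At distance greater than $\ell$ from $J$, Lemma 1 gives $(\Sigma\delta)_k=o(\lambda)$. There $|s_k|<1$, so $\hat\theta_k=0$. Thus, throughout this range,
$$|r|_\infty\le n^{-1/4}\lambda,\qquad|\delta|_\infty\le C\lambda,\qquad|\operatorname{supp}\hat\theta|\le C\ell n^{1/8}.\tag{A.4}$$

*Step 2: The risk above $\lambda_*$.* Let $K_1$ be a large constant, and suppose that $\lambda\ge K_1\varepsilon$. Either the $j$th coordinate of $\hat\theta$ vanishes, so that $|\delta|_2\ge1$, or (A.3) gives $|(\Sigma\delta)_j|\ge\lambda/2$. Hence $R(\lambda)\ge cp\lambda^2$, with $c$ independent of $K_1$.

Now fix $t>1$, and let $t\lambda_*\le\lambda\le K_1\varepsilon$. Let $b$ minimize the noiseless objective
$$\tfrac12b^T\Sigma b+\tau\theta_j^Tb+\lambda|\theta_j+b|_1 ,$$
so that $\Sigma b=-\tau\theta_j-\lambda s^\circ$ for a subgradient $s^\circ$. Lemma 1 gives
$$|b_k|+|(\Sigma b)_k|\le C\lambda e^{-c|k-j|}.$$
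Let $R^\circ(\lambda)$ be the sum of $b^T\Sigma b/2$ over all columns. Then $R^\circ(\lambda)\le Cp\lambda^2$.

On a linear piece of this path, the support $A$ of $\theta_j+b$ contains that of $\theta_j$, with the same signs. Write $|x|_A^2=x_A^T\Sigma_{AA}^{-1}x_A$. Then $b^T\Sigma b=|\tau\theta_j+\lambda s^\circ|_A^2$. Since $\Sigma_{AA}^{-1}\preceq\Theta_{AA}$, $\|\Theta\|_{\max}=1$ and $\theta_j^T\Sigma\theta_j=1$,
$$|\theta_j|_A\le|\theta_j|_1=\theta_j^Ts^\circ\le|s^\circ|_A .$$
The derivative of $b^T\Sigma b/2$ is therefore at least $(\lambda-\tau)|s^\circ|_A^2\ge\lambda-\tau$. As $a\le1$,
$$dR^\circ/d\lambda\ge(\sqrt2-1)p\varepsilon .\tag{A.5}$$

To compare $R$ with $R^\circ$, put $h=\delta-b$. Then $\Sigma h=z-r-\lambda(s-s^\circ)$ and $h_k(s_k-s_k^\circ)\ge0$. Thus $\beta_k=|z_k|+|r_k|$ is admissible in Lemma 1.

For $|k-j|>L$, with $L$ a large constant, we have $|s^\circ_k|\le Ce^{-cL}$ and $b_k=0$. For these indices we may take $\beta_k=0$, unless $|z_k|>(1+t)\lambda_*/2$. Since $\mathrm Ez_{kj}^2\le C/n$, the sum of $|h|_2^2$ over the columns is at most
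$$C\sum_{|k-j|\le L}\big(z_{kj}^2+n^{-1/2}\varepsilon^2\big)+C\varepsilon^2\sum_jN_j\Big(\frac{1+t}2\Big)=o_P(p\varepsilon^2).$$
Consequently $R=R^\circ+o_P(p\varepsilon^2)$, uniformly on $[t\lambda_*,K_1\varepsilon]$.

*Step 3: The risk below $\lambda_*$.* Fix $t_2\in(0,1)$. We show that $|\delta|_2/\varepsilon\to\infty$, uniformly in $j$ and in $\lambda=t\lambda_*$ with $0<t\le t_2$. Passing to subsequences, assume that $\log n/\log p\to\alpha>0$. Put $x=1-t^2$ and $\gamma=(1-t_2)/12$.

Suppose first that $x\le3\alpha/2$. Multiplying (A.3) by $\delta$ gives
$$\delta^T\tilde\Sigma\delta\le C\varepsilon\{N_j(t)+1\}^{1/2}|\delta|_2 .$$
Let $T$ consist of $\min\{N_j(t+\gamma),\lfloor n/\ell\rfloor\}$ of the indices counted by $N_j(t+\gamma)$. On $T$, (A.3) gives $|(\tilde\Sigma\delta)_k|\ge\gamma\lambda_*$. Therefore
$$|T|\gamma^2\lambda_*^2\le|(\tilde\Sigma\delta)_T|_2^2\le\|\tilde\Sigma_{TT}\|_2\,\delta^T\tilde\Sigma\delta .$$
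By Lemma 2, $|\delta|_2/\varepsilon\ge p^{\min\{x/2-3\gamma,\ \alpha/4\}-o(1)}$. This tends to infinity because $x\ge12\gamma$.

Suppose next that $x>3\alpha/2$. Put $t_3=(1-5\alpha/4)^{1/2}$, so that $t_3-t\ge c$. We may assume $|\delta|_2\le1$. For $y=X\hat\theta$,
$$Y_j^Ty/n=\theta_j^T(e_j-\lambda s-\tau\hat\theta)=1-o(1),$$
and hence $|y|_2\ge(1-o(1))\sqrt n$. By Lemma 2(c), some $k$ outside the support of $\theta_j$ satisfies
$$(t_3-o(1))\lambda_*\le|(\hat\Sigma\hat\theta)_k|\le\lambda+\tau|\delta_k| .$$
Since $\tau\le\varepsilon$, this forces $|\delta_k|\ge c$. In both cases $R(\lambda)/(p\varepsilon^2)\to\infty$.

*Step 4: The validated pilot.* Fix $t_2<1<t'<t$, and take a grid point $\lambda'=(t'+o(1))\lambda_*$. By Steps 2 and 3, with $K_1$ large, $R(\lambda')\le Cp\varepsilon^2$ and
$$R(\lambda)\ge R(\lambda')+cp\varepsilon^2\qquad\text{for }\lambda\notin[t_2\lambda_*,t\lambda_*].$$
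Moreover,
$$L_D(\hat\Theta_0,\hat\Sigma_{\rm val})-L_D(\Theta,\hat\Sigma_{\rm val})=R+\tfrac12\langle\hat\Sigma_{\rm val}-\Sigma,\ \hat\Theta_0\hat\Theta_0^T-\Theta^2\rangle .$$
By (A.1), the last term is $O(\varepsilon\sqrt R+\varepsilon R)=o(R+p\varepsilon^2)$, simultaneously over the grid. Thus $\hat\lambda_0/\lambda_*\to1$ in probability.

*Step 5: Proof of (i) and (iii).* From now on, write $\lambda$ for $\lambda_1$. The bounds in this step hold for every $\lambda_0\in[t_1\lambda_*,2\lambda_*]$. By (A.4), $w_e=1/|\theta_e|+O(\varepsilon)$ on edges, and $w_e\ge c/\varepsilon$ outside $S$.

The set $\hat S=\{(i,j):m_{ij}>0\}$ contains $S$ and has at most $C\ell n^{1/8}$ entries per row. For every matrix $A$ supported on $\hat S$, it follows that
$$\|(\tilde\Gamma-\Gamma)A\|_{\max}+\|(\Gamma_{\rm val}-\Gamma)A\|_{\max}=o(1)\,\|A\|_{\max}.\tag{A.6}$$
The factor $o(1)$ is $O(\varepsilon)$ if $A$ is supported on $S$. These operators are self-adjoint, so their restrictions to $\hat S$ are also small in the $\ell_1$ and $\ell_2$ operator norms. By Lemma 1, for every $T\subseteq\hat S$, the operators $\tilde\Gamma_{TT}$, $(\Gamma_{\rm val})_{TT}$ and their inverses are bounded in all three norms.

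First solve (2.2) among matrices supported on $\hat S$, and write the solution as $\Theta+\Delta$. With $\bar Z=(Z+Z^T)/2$, the negative gradient of the loss is
$$G=\bar Z-\tau\Theta-\tilde\Gamma\Delta .$$
On $\hat S$, $G_e=\lambda w_es_e$ for subgradients $s_e$. Outside $S$, $\Delta_eG_e\ge0$. Lemma 1 therefore applies with $\beta_e=C(\varepsilon+\lambda)+o(1)\|\Delta\|_{\max}$, and gives
$$\|\Delta\|_{\max}+\|G\|_{\max}\le C(\varepsilon+\lambda).\tag{A.7}$$
Outside $\hat S$, we have $\lambda w_e\ge np>\|G\|_{\max}$. By strict convexity, $\Theta+\Delta=\hat\Theta(\lambda)$.

For $\lambda\le c_1$ with $c_1$ small, (A.7) gives the correct signs on $S$. A false edge requires $c\lambda/\varepsilon\le|G_e|\le C(\varepsilon+\lambda)$, which is impossible for $\lambda\ge C_1\varepsilon^2$ with $C_1$ large. This proves (i).

Put $\bar Z_{\rm val}=I-\Gamma_{\rm val}\Theta$, whose max norm is $O(\varepsilon)$. Then
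$$V(\lambda)-L_D(\Theta,\hat\Sigma_{\rm val})=\tfrac12\langle\Delta,\Gamma_{\rm val}\Delta\rangle-\langle\Delta,\bar Z_{\rm val}\rangle .\tag{A.8}$$
This is $O(p\varepsilon^2)$ for $C_1\varepsilon^2\le\lambda\le\varepsilon$. For $\lambda\ge c_1$, the matrix $\Delta$ is supported on $S$, and each true edge is either estimated as zero or satisfies $|(\tilde\Gamma\Delta)_e|\ge c$. Thus $\|\Delta\|_F^2\ge cp$, and (A.8) is at least $cp$. This proves (iii).

*Step 6: Proof of (ii).* Take a pair from Lemma 3, and consider column $j$ of the validated pilot. By (A.2)–(A.4), Lemma 1 applies with $\beta_i=4\zeta\lambda_*$, with $\beta_k=0$ for $0<|k-i|\le L$, and with $\beta_k=C\varepsilon$ elsewhere. Hence
$$|(\Sigma\delta)_k|\le C(\zeta+e^{-cL})\lambda_*\qquad\text{for }|k-i|\le L/2,$$
where $c$ and $C$ do not depend on $\zeta$ or $L$.

Choose $\zeta$ small and then $L$ large. Since $\rho<1$, (A.3) forces $\delta_k=0$ for $0<|k-i|\le L/2$. Its $i$th coordinate then gives
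$$\Sigma_{ii}\delta_i\ge(\zeta-o(1))\lambda_*-Ce^{-cL}\varepsilon\ge\zeta\lambda_*/2 .$$
The same argument applies to column $i$, so $m_{ij}\ge c\zeta\varepsilon$.

If $\lambda\le c_\eta\varepsilon^2$ with $c_\eta$ small, then $|G_{ij}|\le\lambda w_{ij}\le\lambda_*/4$. Since $\bar Z_{ij}\ge\lambda_*$, (A.6) and (A.7) give $|(\Gamma\Delta)_{ij}|\ge\lambda_*/2$. By the decay of $\Gamma$ and (A.7), some entry within distance $\ell$ of $(i,j)$ has $|\Delta_e|\ge c\varepsilon$. These entries lie outside the band and are distinct for distinct pairs. This proves (ii), and also shows that
$$\|\Delta_{S^c}\|_F^2\ge c\varepsilon^2p^{\phi-\eta}\qquad\text{for }\lambda\le c_\eta\varepsilon^2.\tag{A.9}$$
∎

**Proof of Theorem 2.** We compare the path with one that has no false edges. A dot denotes differentiation in $\lambda$.

*Step 1: The loss on the true graph.* Let $\hat\Xi_e=w_e\operatorname{sign}(\theta_e)$ on $S$, so that $\|\hat\Xi-\Xi\|_{\max}=O(\varepsilon)$. Define a matrix supported on $S$, and its validation loss, by
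$$\Delta^o(\lambda)=\tilde\Gamma_{SS}^{-1}(\bar Z-\tau\Theta-\lambda\hat\Xi)_S,\qquad V_o(\lambda)=L_D(\Theta+\Delta^o,\hat\Sigma_{\rm val}).$$
Put
$$\Pi=\Gamma_{SS}^{-1}\Xi,\qquad\Pi_1=\tilde\Gamma_{SS}^{-1}\hat\Xi,\qquad\Pi_2=\tilde\Gamma_{SS}^{-1}(\Gamma_{\rm val})_{SS}\Pi_1 .$$
The matrix $\Pi$ is deterministic and has bounded entries. By (A.6), $\Pi_1$ and $\Pi_2$ differ from it by $O(\varepsilon)$ in max norm. Since $\dot\Delta^o=-\Pi_1$,
$$\dot V_o=\langle\Pi_2,\tau\Theta+\lambda\hat\Xi-\bar Z\rangle+\langle\Pi_1,\bar Z_{\rm val}\rangle .$$
The variables $\langle\Pi,\bar Z\rangle$ and $\langle\Pi,\bar Z_{\rm val}\rangle$ are centered and have variance $O(p/n)$. The restrictions of $\bar Z$ and $\bar Z_{\rm val}$ to $S$ have $\ell_1$ norm $O_P(p/\sqrt n)=o_P(p\varepsilon)$.

Let $\nu=\langle\Pi,\Xi\rangle/p$, which lies in $[c,C]$ by (C1), and note that $|\kappa|\le C$. We have $\sqrt{p/n}=o(B)$ if $B\to\infty$, and also if $a$ is fixed. In either case, uniformly in $\lambda$,
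$$\dot V_o(\lambda)=p(\kappa\tau+\nu\lambda)+o_P(B+p\lambda).\tag{A.10}$$

*Step 2: The effect of false edges.* For $\lambda\le c_1$, put $H=\Delta-\Delta^o$. The signs on $S$ are correct, so $(\tilde\Gamma H)_S=0$. In particular, $H=0$ and $V=V_o$ on $[C_1\varepsilon^2,c_1]$. Solving this equation for $H_S$, and doing the same for its derivative, gives
$$\|H\|_1\le C\|\Delta_{S^c}\|_1,\qquad\|\dot H\|_1\le C\|\dot\Delta_{S^c}\|_1 .\tag{A.11}$$

Let $\lambda\le C_1\varepsilon^2$. On an open linear piece with support $T$, we have $(\tilde\Gamma\dot\Delta)_e=-w_es_e$ for $e\in T$. By (A.7), $w_e\le C\varepsilon/\lambda$ on $T$, so $\|\dot\Delta\|_{\max}\le C\varepsilon/\lambda$. Hence $\|H\|_1\le C\varepsilon F(\lambda)$ and $\|\dot H\|_1\le C\varepsilon F(\lambda)/\lambda$. From (A.8),
$$|\dot V-\dot V_o|=\big|\langle\dot H,\Gamma_{\rm val}\Delta-\bar Z_{\rm val}\rangle-\langle\Gamma_{\rm val}\Pi_1,H\rangle\big|\le CF(\lambda)\,\varepsilon^2/\lambda .\tag{A.12}$$

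We also need a lower bound on $V-V_o$. Since $\langle H,\tilde\Gamma\Delta^o\rangle=0$,
$$V-V_o=\tfrac12\langle H,\Gamma_{\rm val}H\rangle+\langle H,(\Gamma_{\rm val}-\tilde\Gamma)\Delta^o\rangle-\langle H,\bar Z_{\rm val}\rangle .$$
The first term is at least $c\|H\|_F^2$. By (A.6) and (A.11), the second is at most $C\varepsilon^2\sqrt{F(\lambda)}\,\|H\|_F$ in absolute value.

For fixed $(\lambda_0,\lambda)$, the matrix $H$ depends only on the training sample, and it is Lipschitz in $\lambda$ with a constant polynomial in $p$. Apply (A.1) with $Q=(H\Theta+\Theta H)/2$, over the grid values $\lambda_0\in[t_1\lambda_*,2\lambda_*]$ and a polynomially fine net of values of $\lambda$. This gives $|\langle H,\bar Z_{\rm val}\rangle|\le C\varepsilon\|H\|_F+\varepsilon^2$ uniformly. Thus, w.h.p., for all $\lambda\le C_1\varepsilon^2$,
$$V(\lambda)\ge V_o(\lambda)+c\|H\|_F^2-C\varepsilon^2\{1+\varepsilon^2F(\lambda)\}.\tag{A.13}$$

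*Step 3: Edges enter one at a time.* Call an off-diagonal pair $e\in\hat S$ tight at $\lambda$ if $\hat\Theta_e(\lambda)=0$ and $|G_e|=\lambda w_e$. We show that, almost surely, no two distinct unordered pairs are tight at the same $\lambda$.

Fix a grid value $\lambda_0\in[t_1\lambda_*,2\lambda_*]$, the sign pattern of the pilot, and the entry attaining each minimum $m_{ij}$. Also fix the support $T\subseteq\hat S$ of $\hat\Theta(\lambda)$, including the diagonal, and its signs. Finally, fix two pairs $e,f\in\hat S\setminus T$ and the signs $\sigma_e,\sigma_f$ of $G$ there. There are finitely many such choices.

Given them, the off-diagonal weights on $\hat S$ are rational functions of $X$. At $X=0$, the rational formula for each off-diagonal $m_{ij}$ equals $-\lambda_0/\tau$. All these weight formulas therefore take the same finite nonzero value, $(u-\lambda_0/\tau)^{-1}$, at $X=0$. Furthermore, $G_e=g_e+\lambda g'_e$, where
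$$g_e=-\tilde\Gamma_{eT}\tilde\Gamma_{TT}^{-1}I_T,\qquad g'_e=\tilde\Gamma_{eT}\tilde\Gamma_{TT}^{-1}(w_ks_k)_{k\in T}.$$
If both pairs are tight, eliminating $\lambda$ gives
$$g_e(\sigma_fw_f-g'_f)=g_f(\sigma_ew_e-g'_e).$$
As $X\to0$, we have $g_e=-\hat\Sigma_e/\tau+O(\|X\|_F^4)$ and $g'_e=O(\|X\|_F^2)$. The polynomials $\sigma_f\hat\Sigma_e$ and $\sigma_e\hat\Sigma_f$ are different. The displayed rational equation is therefore not an identity, and it holds on a Lebesgue null set.

An edge that is active just below $\lambda$ but vanishes at $\lambda$ is tight at $\lambda$. Consequently,
$$F(\lambda)\ge F(\lambda-)-1.\tag{A.14}$$

*Step 4: Conclusion.* For (i), if $\hat\lambda_1\le c_\eta\varepsilon^2$, apply Theorem 1(ii). Otherwise $c_\eta\varepsilon^2<\hat\lambda_1<c_1$. Under either hypothesis of (i), (A.10) gives $\dot V_o(\hat\lambda_1)\ge cB$.

The left derivative of $V$ at its minimizer is nonpositive. Since $V=V_o$ on $[C_1\varepsilon^2,c_1]$, we must have $\hat\lambda_1\le C_1\varepsilon^2$. Now (A.12) gives
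$$F(\hat\lambda_1-)\ge cB\,\hat\lambda_1/\varepsilon^2\ge cc_\eta B .$$
Together with (A.14) and $B\to\infty$, this proves (i).

For (ii), $\varepsilon^2=o(\tau)$. By (A.10), $\dot V_o\le-cp\tau$ for $\lambda\le c_2\tau$, where $c_2$ is a small constant. Thus, for every $\lambda\le C_1\varepsilon^2$,
$$V(c_2\tau)=V_o(c_2\tau)\le V_o(\lambda)-cp\tau^2 .$$
Since $F(\lambda)\le Cp\ell n^{1/8}$, (A.13) gives $V(\lambda)\ge V_o(\lambda)-o(p\tau^2)$. Hence $\hat\lambda_1>C_1\varepsilon^2$. Parts (i) and (iii) of Theorem 1 now give exact recovery. ∎

**Proof of Theorem 3.** Conditions (C1) and (C2) hold after increasing $K$ if necessary. It suffices to consider small $\eta$. Let
$$\psi_\xi(z)=\operatorname*{argmin}_{x\in\mathbb R^q}\ \tfrac12x^T\Omega^{-1}x-z^Tx+\xi|x|_1,\qquad\psi=\psi_{\lambda_*}.$$
This map is Lipschitz in $z$, and it vanishes exactly when $|z|_\infty\le\xi$. For distinct blocks $I,J$ and $j\in J$, (A.3), (A.4) and Theorem 1 give, uniformly,
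$$(\hat\theta^0_{ij})_{i\in I}=\psi\big(Z_{Ij}+o(\varepsilon)\big).\tag{A.15}$$

*Step 1: The bound $p^{\phi+\eta}$.* If $m_{ij}>0$ with $i\in I$ and $j\in J$, then (A.15) gives $k\in I$ and $l\in J$ with $|z_{kj}|,|z_{li}|\ge(1-o(1))\lambda_*$. Hence $|z_{kj}\pm z_{li}|\ge(2-o(1))\lambda_*$ for one choice of sign.

The variable $z_{kj}\pm z_{li}$ is an average of $n$ independent centered subexponential variables, each with variance
$$\Sigma_{kk}+\Sigma_{ll}\pm2\cdot1_{\{k=i,\ l=j\}}\le2v+2 .$$
By Bernstein's inequality, the event has probability at most $p^{-2v/(v+1)+o(1)}$. Markov's inequality gives, w.h.p.,
$$\sup_\lambda F(\lambda)\le p^{\phi+\eta}\le p .\tag{A.16}$$

*Step 2: A counting function.* Define
$$U_{IJ}=\max_{i\in I,\ j\in J}|\bar Z_{ij}|\min\{|\psi(Z_{Ij})_i|,\ |\psi(Z_{Ji})_j|\}.$$
This is a function of $\hat\Sigma_{IJ}$ alone. Let $M(\mu)$ count the unordered pairs of blocks with $U_{IJ}>\mu\varepsilon^2$. We claim that, for fixed $\mu>0$ and $\omega\in(1,2)$, w.h.p.
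$$M(\mu)\le p^{31(\omega-1)}\{M(\omega\mu)+1\}.\tag{A.17}$$

We use the known monotonicity of lasso paths under diagonal dominance; compare Efron et al. (2004) and Meinshausen and Yu (2009). On a piece with active set $A$ and signs $s_A$, the derivative of $\psi_\xi(z)_A$ in $\xi$ is $-\{(\Omega^{-1})_{AA}\}^{-1}s_A$. The matrix here is a Schur complement of $\Omega$, so it is diagonally dominant. Each $|\psi_\xi(z)_i|$ is therefore nonincreasing in $\xi$. Since $\psi_\xi(\omega z)=\omega\psi_{\xi/\omega}(z)$, multiplying $\hat\Sigma_{IJ}$ by $\omega$ multiplies $U_{IJ}$ by at least $\omega$.

Conditionally on block $J$, the matrix $\hat\Sigma_{IJ}$ is a linear image of a standard Gaussian vector $g\in\mathbb R^{q^2}$. Comparing densities on $\{|g|_2^2\le20\ell\}$ gives, for every Borel set $A$,
$$\mathrm P(g\in\omega A)\ge p^{-10(\omega^2-1)}\{\mathrm P(g\in A)-p^{-9}\}.$$
Consequently $\mathrm EM(\mu)\le p^{30(\omega-1)}\mathrm EM(\omega\mu)+1$.

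The event $U_{IJ}>0$ requires both $\|Z_{IJ}\|_{\max}>\lambda_*$ and $\|Z_{JI}\|_{\max}>\lambda_*$. The conditioning argument in Lemma 3 therefore gives $\operatorname{Var}M(\omega\mu)\le p^{o(1)}\mathrm EM(\omega\mu)+1$. Markov's and Chebyshev's inequalities prove (A.17).

*Step 3: The bound in terms of $B$.* Put $\hat\mu=\hat\lambda_1/\varepsilon^2$. If $\hat\mu\ge C_1$, then $\hat F=0$. Otherwise, by (A.10),
$$V(\hat\lambda_1)\le V(C_1\varepsilon^2)=V_o(C_1\varepsilon^2)\le V_o(\hat\lambda_1)+CB\varepsilon^2 .$$
Combining this with (A.13) and (A.16) gives, at $\hat\lambda_1$,
$$\|\Delta_{S^c}\|_F^2\le\|H\|_F^2\le CB\varepsilon^2 .\tag{A.18}$$
If $\hat\mu\le c_\eta$, then (A.9) and (A.18) give $p^{\phi-\eta}\le CB$. By (A.16), $\hat F\le Cp^{2\eta}B$.

It remains to treat $c_\eta\le\hat\mu\le C_1$. Fix $\omega>1$ with $31(\omega^3-1)<\eta$. Choose an integer power $\mu$ of $\omega$ such that $\omega\mu\le\hat\mu\le\omega^2\mu$. Only finitely many values of $\mu$ can occur.

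On the block $I\times J$, (A.6), (A.7) and (A.15) give
$$G_e=\bar Z_e-(\Gamma\Delta)_e+o(\varepsilon),\qquad\max_{e\in I\times J}|\bar Z_e|(m_e+u)=U_{IJ}+o(\varepsilon^2).$$
Moreover, $(\Gamma\Delta)_{IJ}$ depends only on $\Delta_{IJ}$.

If $U_{IJ}\le\mu\varepsilon^2$, then $|\bar Z_e|+o(\varepsilon)<\hat\lambda_1w_e$ throughout the block. The optimality conditions give $\Delta_e(\Gamma\Delta)_e\le0$ there, so $\Delta_{IJ}=0$. Hence $\hat F\le q^2M(\mu)$.

If $U_{IJ}>\omega^3\mu\varepsilon^2$, use $|G_e|(m_e+u)\le\hat\lambda_1$ and $m_e+u\le C\varepsilon$. These show that $|(\Gamma\Delta)_e|\ge c\varepsilon$ for some entry of the block, so $\|\Delta_{IJ}\|_F\ge c\varepsilon$. By (A.18), $M(\omega^3\mu)\le CB$.

Applying (A.17) with $\omega^3$ in place of $\omega$ gives $\hat F\le Cp^\eta B$. Since $\eta$ is arbitrary, these cases and (A.16) prove the upper bound. The final assertion follows from Theorem 2(i). ∎
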